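# Saddles on a Budget – An Error Staircase for Random Sparse Targets in Two-Layer Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating sparse training has been explained as a cheap way of following the saddle-to-saddle trajectory of a dense network. We determine how closely sparse networks can follow this trajectory when the target itself is sparse. We consider two-layer linear networks and a random $n\times n$ sign target with about $d$ nonzeros per row, where $d$ grows faster than every power of $\log n$. Although $O(nd)$ weights fit the target exactly, the optimal error for a saddle of rank $\mu n$, $0<\mu<1$, is a staircase in the budget. Between $O(nd^j)$ and $nd^{j+1-\varepsilon}$ weights, the normalized squared error converges to an explicit Chebyshev tail of order $1/j$. We prove this for arbitrary weights up to budget $n^{3/2}d^{1/2-\varepsilon}$, and up to budget $o(n^2)$ for layers of bounded operator norm. For $d=n^\gamma$ with any fixed $0<\gamma<1$, bounded layers therefore need $\Omega(n^2)$ weights to approximate such a saddle accurately. Yet gradient-based rewiring, in gradient flow from a scaled identity in the first layer, reaches zero loss with $(1+o(1))nd$ weights along a different path.

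## 1 Introduction

Sparse training aims for the quality of a dense network while paying for a small part of its weights. Successful methods still borrow from dense optimization. AC/DC [2] interleaves dense and sparse phases. The method ARC of Nittala, Gadhikar, Jacobs and Burkholz [1] replaces the dense phases by rewiring phases, in which only the masked weights with the largest gradients become trainable.

To explain why this can suffice, Nittala et al. turn to two-layer linear networks. From a small initialization, a dense network passes close to the truncated singular value decompositions $M_1,M_2,\dots$ of its target $M$. Their Theorem 2.3 states that alternating sparse phases follow the same saddles. Its hypotheses include that the loss is smooth along the trajectory, that one mode dominates each residual, and that each $M_m$ has a sparse representation with error $\delta_m$.

Evaluated at $M_m$, the dominance hypothesis says that the next mode removes more than half of the remaining loss. It thus covers targets that a narrow dense network already fits well. Sparsity has more to offer for targets of high rank with few nonzeros. This leads to our question: *If the target is sparse, how small can $\delta_m$ be at a given weight budget?*

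We answer it for random sparse targets. These violate the dominance hypothesis, so our results do not contradict the theorem of [1]. They show how far its conclusion can be extended, whatever rule selects the masks. We contribute the following.

- We compute the optimal error for sparse approximation of spectral functions of the target. For superpolylogarithmic row sparsity $d$, budgets between $O(nd^j)$ and $nd^{j+1-\varepsilon}$ achieve exactly the error of odd polynomials of degree $2j-1$. This holds up to $n^{3/2}d^{1/2-\varepsilon}$ arbitrary weights, and up to $o(n^2)$ weights under the layer bound implied by smoothness.
- We evaluate this error at the saddles. For $d=n^{o(1)}$, approximating the half-energy saddle to 10% relative error takes $nd^{40+o(1)}$ weights. For $d=n^\gamma$ and bounded layers, small error requires constant density.
- We exhibit an initialization from which the gradient-flow version of ARC learns the target with $(1+o(1))nd$ weights. For $d=n^\gamma$, the dense flow from the same point is, at every fixed positive time, far from all networks with bounded layers and $o(n^2)$ weights.

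### 1.1 Related work

**Saddle-to-saddle dynamics.** Mode-by-mode learning in linear networks goes back to [3, 4]; see [5] for a recent high-dimensional analysis. The closest work to ours is [1], which assumes sparse representations of the saddles. We are not aware of an earlier lower bound on their size.

**Functions of sparse matrices.** Polynomial approximation is the classical way to approximate spectral functions of a sparse matrix by sparse matrices [6]. Our upper bound uses this idea. Our contribution is the converse, which holds against factorizations of any width and identifies the limiting error. A staircase of polynomial degrees also occurs, for different reasons, in random feature regression [7].

**Sparse factorization.** A two-layer linear network is a depth-two linear circuit. Known lower bounds include $\Omega(n^{3/2})$ for the Fourier matrix with bounded coefficients [8], algebraic bounds [9], quadratic bounds for symmetric and invertible factorizations [10], and recent bounds for Kronecker powers [11]. These concern exact computation of particular matrices. Our matrices are random, but we allow constant relative error and match the bound from above. A direct counting argument is insufficient, because the saddles are determined by only $O(nd\log n)$ bits.

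**Techniques.** We use the relation between Chebyshev polynomials and non-backtracking walks [12], decoupling by random coloring [13], and a light–heavy decomposition in the spirit of Kahn and Szemerédi [14]. Separating dense from sparse hidden units is standard; see [10, Section 1.2]. Reusing limited randomness across many blocks follows an idea of Goldreich and Tal [15].

## 2 Theory: The budget of a dense trajectory

We study the loss $\mathcal L(W_1,W_2)=\frac12\|W_2W_1-M\|_F^2$, with $n$ inputs, $n$ outputs and arbitrary hidden width. Limits are taken as $n\to\infty$, and *w.h.p.* means with probability tending to one.

**Assumption 2.1 (Random sparse target).** The entries of $M\in\mathbb R^{n\times n}$ are independent. Each equals $d^{-1/2}$ or $-d^{-1/2}$ with probability $d/(2n)$ each, and is zero otherwise. Here $d\le n$ and $\log d/\log\log n\to\infty$.

This assumption is in force throughout.

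**Notation and budgets.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_0$ for the number of nonzeros, and $P_I$ for the projection onto a coordinate set $I$. Let
$$\mathcal N(S)=\{W_2W_1:\ \|W_1\|_0+\|W_2\|_0\le S\}.$$
The class $\mathcal N(S,L)$ additionally requires $\|W_1\|^2,\|W_2\|^2\le L$.

This requirement holds wherever $\mathcal L$ is $L$-smooth, as assumed in [1]. Indeed, the second derivative of $\mathcal L$ in the direction $(0,V)$ is $\|VW_1\|_F^2$, and the other layer is symmetric.

For a matrix $Y$ and a class $\mathcal C$, put
$$\operatorname{err}(Y,\mathcal C)=\inf_{W\in\mathcal C}\tfrac1n\|Y-W\|_F^2 .$$

**Spectral functions.** Write $M=\sum_i s_iu_iv_i^\top$ with $s_1\ge s_2\ge\cdots$, and $M_m=\sum_{i\le m}s_iu_iv_i^\top$. Call $\phi:[0,\infty)\to\mathbb R$ *admissible* if it is locally bounded, has finitely many discontinuities, and satisfies $\phi(0)=0$. Define $\phi(M)=\sum_i\phi(s_i)u_iv_i^\top$.

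The singular values have the limiting law $d\nu=\frac1\pi\sqrt{4-s^2}\,ds$ on $[0,2]$. Substituting $s=2\cos(\omega/2)$ gives $d\nu=\frac2\pi\sin^2(\omega/2)\,d\omega$ on $[0,\pi]$. Hence the Chebyshev polynomials
$$\chi_k(s)=\frac{\sin k\omega}{\sin(\omega/2)},\qquad k\ge1,$$
form an orthonormal basis of $L^2(\nu)$. Each $\chi_k$ is odd and monic of degree $2k-1$. Set
$$c_k=\int\phi\chi_k\,d\nu,\qquad \mathcal E_j(\phi)=\sum_{k>j}c_k^2 .$$
Thus $\mathcal E_j(\phi)$ is the squared distance from $\phi$ to the odd polynomials of degree at most $2j-1$.

**Theorem 2.2 (Error staircase).** *Fix an admissible $\phi$, an integer $j\ge1$, and $\varepsilon,\eta\in(0,1)$. Each of the following inequalities holds w.h.p.*

1. ***Attainment.*** *For a constant $C=C(\phi,j)$,*
$$\operatorname{err}\big(\phi(M),\mathcal N(Cnd^j,C)\big)\le\mathcal E_j(\phi)+\eta .$$

2. ***Arbitrary weights.*** *For $S=d^{-\varepsilon}\min\{nd^{j+1},\,n^{3/2}d^{1/2}\}$,*
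$$\operatorname{err}\big(\phi(M),\mathcal N(S)\big)\ge\mathcal E_j(\phi)-\eta .$$

3. ***Bounded layers.*** *For every fixed $L$, there is a constant $c>0$ such that, for $S=\min\{nd^{j+1-\varepsilon},\,cn^2\}$,*
$$\operatorname{err}\big(\phi(M),\mathcal N(S,L)\big)\ge\mathcal E_j(\phi)-\eta .$$

Appendices A–D contain the proof. The networks in the lower bounds may be chosen with full knowledge of $M$. The bounds therefore apply to every growth criterion, phase length and initialization of regrown weights. They also apply to the pruned checkpoints of methods with dense phases.

## 3 The Mechanics of the Staircase: Overview

**Chebyshev components are sums over walks.** Up to a negligible error, $\chi_k(M)$ sums the walks of length $2k-1$ in the graph of $M$ that repeat no edge. Coloring the edges at random expresses this sum as a scaled average of products of $2k-1$ independent sparse matrices. It then suffices to show that cheap networks are nearly orthogonal to products of length at least $2j+1$.

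**Sparse neurons do not correlate with long products.** A neuron contributes $a^\top\Pi b$ to the correlation with a product $\Pi$. We remove one factor at a time, always on the side with the larger support. The part of the vector that spreads out cancels by randomness. The remaining part has a support smaller by a factor of almost $d$. After $2j+1$ steps, one side has shrunk $j+1$ times, so it must have started with almost $d^{j+1}$ weights.

**Large weights cannot skip the early steps.** With unbounded weights, small correlations could add up. We therefore cut $\Pi$ into $K\times K$ blocks, where $K\approx\min\{d^j,\sqrt{n/d}\}$. A typical block is computed by only $S/K$ weights, but it still depends on about $nd$ independent signs of the middle factor. This forces $S$ to be nearly $Knd$.

## 4 Saddles, Rewiring and Budget Tradeoffs

We now apply the staircase to the maps that dense training visits. Proofs for this section are in Appendix E.

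**Polynomially sparse targets.** When $d$ is a power of $n$, only finitely many steps fit below the dense budget.

**Corollary 4.1 (Constant density).** *Let $d=n^\gamma$ with $0<\gamma<1$, and let $\phi$ be admissible.*

1. *Let $S=n^{1+\sigma}$, where $j\ge1$ and $j\gamma<\sigma<\min\{(j+1)\gamma,1\}$. For every sufficiently large constant $L$, $\operatorname{err}(\phi(M),\mathcal N(S,L))\to\mathcal E_j(\phi)$ in probability. If also $\sigma<(1+\gamma)/2$, the same holds for $\mathcal N(S)$.*
2. *Suppose $\delta:=\frac12\mathcal E_{\lceil1/\gamma\rceil}(\phi)>0$. For every $L$ there is $c>0$ such that $\operatorname{err}(\phi(M),\mathcal N(cn^2,L))\ge\delta$ w.h.p.*

**Saddles have slowly decaying tails.** A saddle corresponds to a function with a jump, which polynomials approximate poorly.

**Corollary 4.2 (Optimal saddle error).** *Let $m/n\to\mu\in(0,1)$. Define $\psi\in(0,\pi)$ by $\psi-\sin\psi=\pi\mu$, and let $\phi(s)=s\,\mathbf 1[s>2\cos(\psi/2)]$. Theorem 2.2 and Corollary 4.1 hold with $M_m$ in place of $\phi(M)$, and*
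$$\mathcal E_j(\phi)=\frac1{\pi^2}\sum_{k>j}\left(\frac{\sin(k-1)\psi}{k-1}-\frac{\sin(k+1)\psi}{k+1}\right)^2=\frac{2\sin^2\psi}{\pi^2j}+O_\psi(j^{-2}).$$
*In particular, $\mathcal E_j(\phi)>0$ for every $j$.*

In the notation of [1], the best possible $\delta_m^2$ on the $j$-th step is $(\mathcal E_j(\phi)+o(1))n$. For $d=n^\gamma$, the target needs $O(n^{1+\gamma})$ weights, while its saddles need $\Omega(n^2)$ with bounded layers. This order is optimal, since $n^2+n$ weights represent any matrix.

Table 1 illustrates $\psi=\pi/2$. This saddle has learned about 18% of the modes and half of the energy of $M$. Its optimal relative error is $\sqrt{2\mathcal E_j}\sim 2/(\pi\sqrt j)$.

**Table 1: Optimal limiting value of $\|W-M_m\|_F/\|M_m\|_F$ at the half-energy saddle.** Here $d=n^{o(1)}$, weights are unrestricted, and budgets are stated up to a sufficiently large constant factor.

| Budget | $nd$ | $nd^2$ | $nd^4$ | $nd^{10}$ | $nd^{39}$ | $nd^{40}$ |
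|---|---|---|---|---|---|---|
| Relative error | 0.707 | 0.374 | 0.287 | 0.192 | 0.102 | 0.099 |

**ARC succeeds along a different path.** In the gradient-flow model of [1], a rewiring phase adds the $q$ masked weights with the largest gradient magnitudes to the support. It then trains the enlarged support. We compare this with dense training from the same point.

**Proposition 4.3 (Two flows).** *Initialize $W_1=\alpha\,\mathrm{Id}$ and $W_2=0$, with $\alpha>0$.*

1. *The dense flow computes $\phi_t(M)$ for an admissible $\phi_t$. For every fixed $\alpha,t>0$ and every $j$, we have $\mathcal E_j(\phi_t)>0$.*
2. *Let $\tau>0$ and $t=\tau^{-1}\log(1/\alpha)$. As $\alpha\to0$, $\phi_t(s)\to s\,\mathbf 1[s>\tau]$ for $s\ne\tau$.*
3. *One rewiring phase with $q=\|M\|_0$ converges to zero loss as $t\to\infty$. It uses $n+\|M\|_0$ weights, which is $(1+o(1))nd$ w.h.p.*

Part 2 is the familiar saddle-to-saddle limit [3, 4]. Part 1 and Corollary 4.1 show that the obstruction is already present at any fixed initialization scale. By part 3, it does not prevent sparse training from learning the target.

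**Other architectures.** Parts of the lower bound extend to nonlinear and deeper networks.

**Proposition 4.4 (Activations and depth).**

1. *Let $x$ be standard Gaussian, and let $f(x)=\sum_ia_i\,g_i(b_i^\top x)$ have square-integrable units. For $S$ as in Theorem 2.2(2), w.h.p. every such network with $\sum_i(\|a_i\|_0+\|b_i\|_0)\le S$ satisfies $\frac1n\mathbb E_x\|f(x)-\phi(M)x\|^2\ge\mathcal E_j(\phi)-\eta$.*
2. *In the setting of Corollary 4.1(2), fix a depth $H\ge2$ and $L\ge1$. For some $c>0$, w.h.p. every depth-$H$ linear network with layer operator norms at most $L$ and at most $cn^{1+1/\lceil H/2\rceil}$ weights computes a map $W$ with $\|W-\phi(M)\|_F^2\ge\delta n/2$.*

## 5 Conclusion

For random sparse targets, and within the budget ranges of Theorem 2.2, two-layer networks approximate the dense trajectory exactly as well as low-degree polynomials do. With bounded layers and $d=n^\gamma$, following the saddles takes constant density, although rewiring can reach the target at vanishing density. A theory of alternating sparse phases for such targets must therefore allow trajectories that leave the dense one.

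Our statements are asymptotic, and they do not cover constant $d$. Beyond budget $n^{3/2}d^{1/2-\varepsilon}$, our lower bound needs bounded layers. Whether it holds there for arbitrary weights remains open.

## A Reduction to independent products

A *sparse sign matrix* is an $n\times n$ matrix with independent, symmetrically distributed entries in $\{0,\pm d^{-1/2}\}$, each nonzero with probability **at most** $d/n$. An *$\ell$-product* is a product $\Pi=X_\ell\cdots X_1$ of independent sparse sign matrices. Its transpose is again an $\ell$-product. Throughout, $\ell$ is fixed, and all estimates are uniform in the entry probabilities.

We use Bernstein's inequality and the following published results.

- **Chernoff** [16, Theorem 1.1]. Let $\Sigma$ be a sum of independent positive semidefinite $N\times N$ matrices of norm at most $\rho$. Then $\mathbb P(\|\Sigma\|\ge t)\le Ne^{-t/\rho}$ for $t\ge e^2\|\mathbb E\Sigma\|$. We also use the scalar case $N=1$.
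- **Hoeffding.** A sum of independent uniform signs, whose squared coefficients add up to at most $V$, exceeds $t$ in absolute value with probability at most $2e^{-t^2/(2V)}$.
- **Operator norm** [17, Corollary 3.12, applied to the symmetric dilation]. A sparse sign matrix satisfies $\mathbb P(\|X\|>3)\le2ne^{-c_0d}$ for a universal $c_0>0$.
- **Sign patterns** [18, 19]. Any $N\ge r$ real polynomials of degree at most two in $r$ variables realize at most $(C_0N/r)^r$ sign vectors in $\{-,0,+\}^N$, for a universal $C_0$.

In particular, $M$ and all factors of an $\ell$-product have norm at most 3 w.h.p. The next lemma is standard.

**Lemma A.1 (Spectrum).** *If $g$ is locally bounded with finitely many discontinuities, then $\frac1n\sum_ig(s_i)\to\int g\,d\nu$ in probability. For even polynomials $g$, the expectations converge as well.*

*Proof.* Expand $\frac1n\mathbb E\operatorname{tr}(M^\top M)^k$ over closed walks. Only walks that use every edge an even number of times contribute. A walk shape with $v$ vertices and $w$ distinct edges contributes $(1+o(1))n^{v-1-w}d^{w-k}$, and $v-1\le w\le k$. The limit thus counts doubly traversed trees. Their number is the $k$-th Catalan number, which equals $\int s^{2k}d\nu$.

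Hence the mean empirical law converges to $\nu$. By interlacing, resampling one row changes the empirical distribution function by at most $1/n$. The bounded differences inequality gives convergence in probability. Finally, $\|M\|\le3$ w.h.p. and $\nu$ has no atoms, which covers all stated $g$. ∎

Let $\ell=2k-1$. The $(u,v)$ entry of $M(M^\top M)^{k-1}$ is a sum over walks of length $\ell$ from input $v$ to output $u$ in the complete bipartite graph. The weight of a walk is the product of the entries of $M$ along it. Let $Q$ be the same sum restricted to *trails*, that is, walks with distinct edges.

**Lemma A.2 (Trails).** $\mathbb E\|\chi_k(M)-Q\|_F^2=o(n)$.

*Proof.* Since $\chi_k$ is monic, $\chi_k(M)-Q$ involves only walks with fewer than $\ell$ distinct edges. Given such a walk and a trail of length $\ell$, some edge of the trail is absent from the walk. The product of their weights therefore has mean zero. Hence
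$$\mathbb E\|\chi_k(M)-Q\|_F^2=\mathbb E\|\chi_k(M)\|_F^2-\mathbb E\|Q\|_F^2 .$$
The first term is $n+o(n)$ by Lemma A.1. In the second, all cross terms have nonnegative mean, and each of the $(1-o(1))n^{\ell+1}$ trails contributes $n^{-\ell}$. So it is at least $n-o(n)$. ∎

**Lemma A.3 (Decoupling).** *Fix $R,a>0$. Let $\mathcal C$ be a deterministic set of matrices of Frobenius norm at most $R\sqrt n$, and put*
$$F(Y)=\sup_{W\in\mathcal C}\tfrac1n|\langle W,Y\rangle| .$$
*Suppose $F(\Pi)\le a$ w.h.p., uniformly over $\ell$-products with $\ell=2k-1$. Then $F(\chi_k(M))\le2\ell^\ell a$ w.h.p.*

*Proof.* The seminorm $F$ satisfies $F(Y)\le R\|Y\|_F/\sqrt n$. A sparse sign matrix satisfies $\mathbb E\|Xz\|^2\le\|z\|^2$, so $\mathbb E\|\Pi\|_F^2\le n$. By Cauchy–Schwarz,
$$\mathbb E\,(F(\Pi)-a)_+\le R\,\mathbb P(F(\Pi)>a)^{1/2}=o(1).$$

Give each of the $n^2$ positions an independent uniform color in $\{1,\dots,\ell\}$. Let $M_{(i)}$ retain the entries of color $i$. Given the coloring,
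$$\Pi=M_{(\ell)}M_{(\ell-1)}^\top\cdots M_{(2)}^\top M_{(1)}$$
is an $\ell$-product. A walk occurs in $\Pi$ exactly when its $i$-th edge has color $i$ for every $i$. This has probability $\ell^{-\ell}$ for trails and probability zero for other walks. Thus $Q=\ell^\ell\,\mathbb E_{\rm col}\Pi$, and convexity gives
$$F(\chi_k(M))\le\ell^\ell a+\ell^\ell\,\mathbb E_{\rm col}(F(\Pi)-a)_++\frac R{\sqrt n}\|\chi_k(M)-Q\|_F .$$
The last two terms have expectation $o(1)$, so Markov's inequality applies. ∎

## B Networks with bounded layers

Define
$$N(\Pi;p,p')=\sup\{|y^\top\Pi x|:\ \|x\|,\|y\|\le1,\ \|x\|_0\le p,\ \|y\|_0\le p'\}.$$

**Lemma B.1 (Small submatrices of long products).** *Fix $\ell\ge1$ and $\zeta\in(0,\frac12)$. Put $\Lambda=d^\zeta$ and $D=d^{1-2\zeta}$. W.h.p., an $\ell$-product satisfies*
$$N(\Pi;p,p')\le C_\ell\left[\Big(\frac{\max\{p,p'\}}n\Big)^{1/3}+\frac{(\log n)^{\ell+1}}{\sqrt\Lambda}\right]$$
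*simultaneously for all real $p,p'\in[1,n]$ with $\lfloor\log_Dp\rfloor+\lfloor\log_Dp'\rfloor<\ell$.*

*Proof.* We use induction on $\ell$. Write $\Pi=\Pi'X_1$, with $\Pi'=\mathrm{Id}$ if $\ell=1$. Constants may depend on $\ell$.

**Step 1: Few rows are crowded.** For a set $I$ of $r$ columns, put $\beta_r=e^2r/n+1/\Lambda$. Call a row of $X_1$ *crowded* if it has more than $\beta_rd$ nonzeros in $I$. Let $\Gamma(I)$ be the set of crowded rows. We claim that w.h.p. $|\Gamma(I)|\le r/D$ for all $r$ and $I$.

Let $h=\lfloor r/D\rfloor+1$. A violation gives an $h\times r$ submatrix with at least $t=h\beta_rd\ge hD\Lambda$ nonzeros. For a fixed submatrix, the mean number of nonzeros is at most $hrd/n\le e^{-2}t$. Chernoff bounds the probability by $e^{-hD\Lambda}$.

There are at most $n^{r+h}\le n^{2hD}$ such submatrices. Since $\Lambda/\log n\to\infty$, the total failure probability is at most $ne^{-\Lambda/2}=o(1)$ for large $n$.

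**Step 2: The other rows cancel.** We claim that w.h.p.
$$|y^\top\Pi'P_{\Gamma(I)^c}X_1z|\le C\sqrt{\beta_r\log(en/r)}\le C'\left[\Big(\frac rn\Big)^{1/3}+\sqrt{\frac{\log n}\Lambda}\right].\tag{1}$$
This is asserted for all $r$ and $|I|=r$, all $z$ supported on $I$ with $\|z\|_\infty\le r^{-1/2}$, and all $y$ with $\|y\|\le1$ and $\|y\|_0\le2r$.

By convexity, it suffices to take $z\in\{\pm r^{-1/2}\}^I$. At the cost of a factor two, we restrict $y$ to a $\frac12$-net of size at most $5^{2r}$ on each set of $\min\{2r,n\}$ coordinates. This leaves at most $(en/r)^{3r}50^r\le(en/r)^{7r}$ triples $(I,z,y)$.

Condition on $\Pi'$, with $\|\Pi'\|\le3^{\ell-1}$, and on the support of $X_1$. The latter determines $\Gamma(I)$. Put $g=\Pi'^\top y$. The expression in (1) is a sum of independent signs whose squared coefficients add up to at most
$$\sum_{u\notin\Gamma(I)}g_u^2\,\frac{\beta_rd}{dr}\le V:=\frac{9^{\ell-1}\beta_r}r .$$
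Apply Hoeffding with $t^2=18Vr\log(en/r)$. The union bound over triples gives failure probability at most $2(en/r)^{-2r}\le2n^{-2}$. Summing over $r$ proves (1).

**Step 3: Removing one factor.** Take $x,y$ as in the definition of $N$, and rank the coordinates of each by decreasing magnitude. For $r=1,2,4,\dots$, let $x^{(r)}$ retain ranks $r$ through $2r-1$. It has at most $r$ nonzeros, each of magnitude at most $r^{-1/2}$, and it vanishes for $r>p$. Define $y^{(r)}$ likewise. With all sums over powers of two,
$$y^\top\Pi x=\sum_{r\le p}\Big(\sum_{r'\le r}y^{(r')}\Big)^{\!\top}\Pi x^{(r)}+\sum_{r\le p'}\Big(\sum_{r'<r}x^{(r')}\Big)^{\!\top}\Pi^\top y^{(r)} .$$

Consider one term of the first sum. Its left vector has norm at most one and at most $\min\{2r,p'\}$ nonzeros. Choose a set $I$ of size $r$ containing the support of $x^{(r)}$, and split $X_1x^{(r)}$ along $\Gamma(I)$. The part outside $\Gamma(I)$ is controlled by (1).

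The part inside has norm at most 3 and at most $r/D$ nonzeros. It vanishes if $r<D$, which is always the case when $\ell=1$. Otherwise,
$$\lfloor\log_D(r/D)\rfloor+\lfloor\log_D\min\{2r,p'\}\rfloor<\ell-1 .$$
The induction hypothesis for $\Pi'$ then bounds its contribution by
$$3C_{\ell-1}\big[(2r/n)^{1/3}+(\log n)^\ell\Lambda^{-1/2}\big].$$

The terms $(r/n)^{1/3}$ sum geometrically, and there are $O(\log n)$ values of $r$. This gives the claimed bound for the first sum. The same argument for the $\ell$-product $\Pi^\top$ handles the second. ∎

**Proposition B.2.** *Fix $\ell\ge2j+1$, $\varepsilon,c\in(0,1)$ and $L>0$. Let $S=\min\{nd^{j+1-\varepsilon},cn^2\}$. W.h.p., an $\ell$-product satisfies $|\langle W,\Pi\rangle|\le C'_\ell Lc^{1/6}n$ for all $W\in\mathcal N(S,L)$.*

*Proof.* Put $p=\min\{d^{j+1-\varepsilon/2},\sqrt c\,n\}$ and $\zeta=\varepsilon/(8j+8)$. Then $p<D^{j+1}$, so Lemma B.1 gives $N(\Pi;p,p)\le C_\ell c^{1/6}+o(1)$. Also $S/p\le\sqrt c\,n$ for large $n$.

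Write $W=\sum_ia_ib_i^\top$, where $a_i$ are the columns of $W_2$ and $b_i^\top$ the rows of $W_1$. Both layers have rank at most $n$, so
$$\|a_i\|\|b_i\|\le L,\qquad\sum_i\|a_i\|\|b_i\|\le\|W_2\|_F\|W_1\|_F\le Ln .$$
At most $S/p$ neurons have more than $p$ weights, and each contributes at most $3^\ell L$ to $|\langle W,\Pi\rangle|$. The others together contribute at most $Ln\,N(\Pi;p,p)$. Adding the two bounds proves the claim. ∎

## C Networks with arbitrary weights

**Lemma C.1 (Covering).** *For each integer $1\le r\le n^2$, the set $\{Z\in\mathcal N(r):\|Z\|_F\le1\}$ contains an $n^{-2}$-net in Frobenius norm of size $n^{O(r)}$.*

*Proof.* We may assume that there are $r$ hidden units. There are then at most $(2nr)^r$ choices of $r$ weight positions. For each choice, the entries of $Z$ are polynomials of degree at most two in $r$ variables.

Subtract every value in $n^{-3}\mathbb Z\cap[-1,1]$ from every entry. This gives between $n^5$ and $3n^5$ polynomials, which realize $n^{O(r)}$ sign vectors. Two matrices in the unit ball with the same sign vector differ by at most $n^{-3}$ in each entry. Choose one matrix for each sign vector realized in the unit ball. ∎

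In the rest of this appendix, $\lesssim$ hides a factor $(\log n)^C$, where $C$ depends only on $\ell$.

**Proposition C.2.** *Let $\ell\ge2j+1$ and $S\le n^2$. W.h.p., an $\ell$-product satisfies*
$$\langle W,\Pi\rangle^2\lesssim S\big(d^{-j-1}+(nd)^{-1/2}\big)\|W\|_F^2\qquad\text{for all }W\in\mathcal N(S).$$

*Proof.* Write $\Pi=AXB$, where $X$ is one factor and $A,B$ each contain at least $j$ factors. Put $K=\lceil\min\{d^j,\sqrt{n/d}\}\rceil$.

**Step 1: The outer factors have small entries.** For a fixed vector $z$ and a sparse sign matrix $X'$, Bernstein's inequality gives
$$\|X'z\|_\infty\le(\log n)^2\big(\|z\|/\sqrt n+\|z\|_\infty/\sqrt d\big),$$
except with probability $2ne^{-\Omega(\log^2n)}$. Apply this factor by factor, starting from each coordinate vector. W.h.p., all entries of $A$ and $B$ have magnitude $\lesssim n^{-1/2}+d^{-j/2}\lesssim K^{-1/2}$, and $\|A\|,\|B\|\le3^\ell$. Condition on such $A$ and $B$.

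**Step 2: Balanced partitions.** There is a partition of the outputs into $K$ classes $J$ such that $\|P_JAe_u\|^2\lesssim1/K$ for all $J$ and $u$. To see this, assign the outputs to classes independently and uniformly. Each squared norm then has mean at most $9^\ell/K$ and independent summands $\lesssim1/K$. Chernoff and a union bound give the claim.

Likewise, partition the inputs into $K$ classes $I$ with $\|P_IB^\top e_v\|^2\lesssim1/K$. Fix both partitions. They do not depend on $X$.

**Step 3: Every block has small variance in every direction.** For a pair $(J,I)$, put $a_u=P_JAe_u$ and $b_v=P_IB^\top e_v$. Then $P_J\Pi P_I=\sum_{u,v}X_{uv}a_ub_v^\top$. Consider
$$\Sigma=\sum_{u,v}X_{uv}^2\,(a_u\otimes b_v)(a_u\otimes b_v)^\top .$$
Its summands are independent and have norm $\lesssim1/(K^2d)$. Since $\mathbb EX_{uv}^2\le1/n$, we have $\|\mathbb E\Sigma\|\le\|A\|^2\|B\|^2/n$. By Chernoff, w.h.p. all pairs satisfy
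$$\|\Sigma\|\lesssim V:=\frac1n+\frac1{K^2d}.$$
Condition on a support of $X$ with this property. For fixed $Z$, the quantity $\langle Z,P_J\Pi P_I\rangle$ is a sum of independent signs. Its squared coefficients add up to at most $\|\Sigma\|\|Z\|_F^2$.

**Step 4: A uniform bound on each block.** Apply Hoeffding and a union bound over all pairs, all $1\le r\le n^2$, and the nets of Lemma C.1. Rounding to a net costs at most $n^{-2}\|\Pi\|_F\lesssim\sqrt V$ when $\|X\|\le3$. Since $\mathcal N(r)$ is closed under scaling, w.h.p.
$$|\langle Z,P_J\Pi P_I\rangle|\lesssim\sqrt{Vr}\,\|Z\|_F\qquad\text{for all }J,\ I,\ r\le n^2,\ Z\in\mathcal N(r).\tag{2}$$

**Step 5: Summing the blocks.** Let $W=W_2W_1$ have at most $S$ weights. Its block $P_JWP_I$ lies in $\mathcal N(r_{JI})$, where $r_{JI}=\|P_JW_2\|_0+\|W_1P_I\|_0$. Each weight is counted in $K$ blocks, so $\sum_{J,I}r_{JI}\le KS$. By (2) and Cauchy–Schwarz,
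$$|\langle W,\Pi\rangle|\lesssim\sum_{J,I}\sqrt{Vr_{JI}}\,\|P_JWP_I\|_F\le\sqrt{VKS}\,\|W\|_F .$$
Finally, $VK=K/n+1/(Kd)\le d^{-j-1}+3(nd)^{-1/2}$. ∎

## D Proof of the staircase

*Proof of Theorem 2.2.*

**Attainment.** Let $g=\sum_{k\le j}c_k\chi_k$. By Lemma A.1, $\frac1n\|\phi(M)-g(M)\|_F^2\to\mathcal E_j(\phi)$ in probability.

The matrix $g(M)$ is a linear combination of alternating words $MM^\top\cdots M$ of length at most $2j-1$. Let $G$ be the alternating word of length $j$ that ends in $M$. Every longer word in the combination ends in $G$. Hence
$$g(M)=A+BG=\begin{pmatrix}A&B\end{pmatrix}\begin{pmatrix}\mathrm{Id}\\G\end{pmatrix},$$
where $A$ and $B$ are fixed linear combinations of words of length at most $j$.

W.h.p., $\|M\|\le3$ and every row and column of $M$ has at most $2d$ nonzeros. Each such word then has norm at most $3^j$ and at most $n(2d)^j$ nonzeros. This proves part 1.

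**Lower bounds.** Put $Y=\phi(M)$ and $R=2\|\phi\|_{L^2(\nu)}+1$. By Lemma A.1 and the triangle inequality, w.h.p. every $W$ with $\|W\|_F>R\sqrt n$ satisfies
$$\tfrac1n\|Y-W\|_F^2\ge\|\phi\|_{L^2(\nu)}^2\ge\mathcal E_j(\phi).$$
Let $\mathcal C$ consist of the remaining matrices in $\mathcal N(S)$ or $\mathcal N(S,L)$, respectively. Define $F$ as in Lemma A.3.

Choose $k_0>j$ such that $\mathcal E':=\sum_{j<k\le k_0}c_k^2\ge\mathcal E_j(\phi)-\eta/2$. Set
$$T=\sum_{j<k\le k_0}c_k\chi_k(M).$$
Each of the finitely many degrees $\ell=2k-1$ in this sum is at least $2j+1$.

In part 2, Proposition C.2 gives $F(\Pi)^2\le2R^2(\log n)^Cd^{-\varepsilon}=o(1)$ w.h.p. In part 3, Proposition B.2 gives $F(\Pi)\le C'_\ell Lc^{1/6}$ w.h.p., which we can make as small as we wish by choosing $c$. In both cases, Lemma A.3 yields $F(T)\le\eta/8$ w.h.p.

By Lemma A.1, both $\frac1n\langle Y,T\rangle$ and $\frac1n\|T\|_F^2$ converge to $\mathcal E'$ in probability. Hence w.h.p., for all $W\in\mathcal C$,
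$$\tfrac1n\|Y-W\|_F^2\ge\tfrac2n\langle Y-W,T\rangle-\tfrac1n\|T\|_F^2\ge\mathcal E'-\tfrac\eta2\ge\mathcal E_j(\phi)-\eta .\qquad∎$$

## E Saddles, flows and other architectures

*Proof of Corollary 4.1.* For part 1, choose $\varepsilon$ so small that $S\le nd^{j+1-\varepsilon}$. For any fixed $C,c>0$, we eventually have $Cnd^j\le S\le cn^2$. Apply parts 1 and 3 of Theorem 2.2 with arbitrary $\eta$. If $\sigma<(1+\gamma)/2$, decreasing $\varepsilon$ also gives $S\le n^{3/2}d^{1/2-\varepsilon}$, so Theorem 2.2(2) applies.

For part 2, take $j=\lceil1/\gamma\rceil$. Then $nd^{j+1-\varepsilon}\ge n^2$, and Theorem 2.2(3) with $\eta\le\delta$ gives the claim. ∎

*Proof of Corollary 4.2.* The interval $(2\cos(\psi/2),2]$ has $\nu$-measure $(\psi-\sin\psi)/\pi=\mu$. By Lemma A.1, the fraction of modes in which $M_m$ and $\phi(M)$ differ tends to zero in probability. Since $\|M\|\le3$ w.h.p., so does $\frac1n\|M_m-\phi(M)\|_F^2$. Theorem 2.2 transfers by the triangle inequality, because $\eta$ is arbitrary. Corollary 4.1 follows as before.

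For $k\ge2$,
$$c_k=\frac2\pi\int_0^\psi\sin\omega\,\sin k\omega\,d\omega=\frac1\pi\left(\frac{\sin(k-1)\psi}{k-1}-\frac{\sin(k+1)\psi}{k+1}\right)=-\frac{2\sin\psi\cos k\psi}{\pi k}+O(k^{-2}).$$
Therefore
$$c_k^2=\frac{2\sin^2\psi}{\pi^2k^2}\,(1+\cos2k\psi)+O(k^{-3}).$$
Summation by parts gives $\sum_{k>j}k^{-2}\cos2k\psi=O_\psi(j^{-2})$, which proves the expansion. Every tail is positive, since the tails are nonincreasing and eventually positive. ∎

For Table 1, take $\psi=\pi/2$. Then $\|\phi\|_{L^2(\nu)}^2=c_1=\frac12$. Moreover, $|c_k|=2k/(\pi(k^2-1))$ for even $k$, and $c_k=0$ for odd $k\ge3$.

*Proof of Proposition 4.3.*

**Step 1: The dense flow.** Write $M=U\operatorname{diag}(s_i)V^\top$. As in [3], the flow has the form $W_1=V\operatorname{diag}(a_i)V^\top$ and $W_2=U\operatorname{diag}(b_i)V^\top$, where each mode solves
$$\dot a=b(s-ab),\qquad\dot b=a(s-ab),\qquad a(0)=\alpha,\quad b(0)=0 .\tag{3}$$
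The quantity $a^2-b^2=\alpha^2$ is conserved, so $w=ab$ satisfies
$$\dot w=\sqrt{\alpha^4+4w^2}\,(s-w),\qquad w(0)=0 .$$
Put $\phi_t(s)=w(t)$. This function is real analytic in $s$. For $s>0$, it increases in $t$ from $0$ to $s$.

Suppose $\mathcal E_j(\phi_t)=0$ for some $t>0$. By analyticity, $\phi_t$ is then a polynomial on all of $[0,\infty)$. The bounds $0<\phi_t(s)<s$ force $\phi_t(s)/s$ to be constant. However,
$$1-\frac{\phi_t(s)}s=\exp\Big(-\int_0^t\sqrt{\alpha^4+4w(t')^2}\,dt'\Big)$$
is strictly below $e^{-\alpha^2t}$ for $s>0$ and tends to this value as $s\to0$. This contradiction proves part 1.

**Step 2: The saddle limit.** The time at which $w$ reaches a fixed level $\bar w\in(0,s)$ is
$$\int_0^{\bar w}\frac{dw}{\sqrt{\alpha^4+4w^2}\,(s-w)}=\frac1s\log\frac1\alpha+O(1)\qquad\text{as }\alpha\to0 .$$
Comparing this with $\tau^{-1}\log(1/\alpha)$ proves part 2.

**Step 3: The rewired flow.** Initially, $\nabla_{W_1}\mathcal L=0$ and $\nabla_{W_2}\mathcal L=-\alpha M$. The enlarged support therefore consists of the diagonal of $W_1$ and the support of $M$ in $W_2$.

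On this support the neurons decouple. If $Me_i\ne0$, neuron $i$ has input weight $a$ and output vector $b\,Me_i/\|Me_i\|$, where $(a,b)$ solves (3) with $s=\|Me_i\|$. Zero columns remain zero. Hence every column of $W_2W_1$ converges to the corresponding column of $M$. Finally, $\|M\|_0$ is binomial with mean $nd$. ∎

*Proof of Proposition 4.4.* For part 1, the component of $x$ orthogonal to $b_i$ is centered and independent of $b_i^\top x$. Thus $\mathbb E[g_i(b_i^\top x)\,x]$ is a multiple of $b_i$, and $W=\mathbb E[f(x)x^\top]$ lies in $\mathcal N(S)$. The map $x\mapsto Wx$ is the orthogonal projection of $f$ onto the linear functions. Hence
$$\mathbb E_x\|f(x)-\phi(M)x\|^2\ge\|W-\phi(M)\|_F^2,$$
and Theorem 2.2(2) applies.

For part 2, let $c<1$, and put $h=\lceil H/2\rceil$ and $p=\sqrt c\,n^{1/h}$. Zero out all weights at units incident to more than $p$ weights, including input and output units. There are at most $2\sqrt c\,n$ such units. Each deletion changes the end-to-end map by rank at most one and increases no layer norm. The resulting map $W'$ therefore satisfies
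$$\|W-W'\|_F\le2L^H(2\sqrt c\,n)^{1/2}.$$

Group the layers into two consecutive products of at most $h$ layers each. Counting paths shows that these products together have at most $cn^{1+1/h}p^{h-1}\le cn^2$ nonzeros. Hence $W'\in\mathcal N(cn^2,L^{2h})$. For sufficiently small $c$, Corollary 4.1(2) and the triangle inequality give the claim. ∎
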